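\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\providecommand{\R}{\mathbb{R}}
\providecommand{\Id}{\mathrm{Id}}
\providecommand{\dd}{\mathrm{d}}
\providecommand{\RIG}{\mathrm{RIG}}
\providecommand{\eps}{\varepsilon}
\providecommand{\tg}{\tilde g}

\begin{document}
\title{Twisting Riemannian Integrated Gradients: Sharp Limits of Explainability on Learned Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Twisting Riemannian Integrated Gradients}
\institute{}
\maketitle

\begin{abstract}
We determine how accurately a data manifold must be known for Riemannian Integrated Gradients (RIG) to be reliable. In dimension at least three, a perturbation of the metric that is arbitrarily small in $C^{\beta}$, $\beta<1$, can prescribe how parallel transport rotates about all minimising geodesics at once. One such perturbation erases the gradient information from RIG, to any given accuracy, for every network, input and base-point. For embedded manifolds, we show that RIG is continuous in the $C^{1,\theta}$ topology if and only if $\theta>1/2$.
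\end{abstract}

\section{Introduction}
Integrated Gradients \cite{sty} explains a prediction by integrating the gradient of a neural network along a straight line. When the data lies on a manifold, the line may be replaced by a geodesic \cite{zaher}. Costanza and Simpson \cite{rig} make this construction intrinsic. Their method, Riemannian Integrated Gradients (RIG), carries each feature direction along a minimising geodesic by parallel transport. They prove that RIG satisfies Riemannian versions of the usual axioms, and they suggest applying it to a manifold learned from data as in Shao et al.\ \cite{shao}. A learned manifold is an approximation, so it matters in which topologies RIG depends continuously on the geometry.

Explanations can be manipulated by changing the input \cite{dombrowski}, or by changing the network away from the data manifold \cite{anders}. Here both stay fixed and only the geometry changes. Huang and Stump \cite{huang} control geodesics and parallel transport by the $C^1$ distance between metrics. De Lellis and Inauen \cite{dli} show that the Levi-Civita connection of a $C^{1,\theta}$ isometric embedding is induced by the ambient connection if $\theta>1/2$, and that this can fail if $\theta<1/2$. Kupferman and Maor \cite{km} obtain flat connections with torsion on surfaces as limits of Levi-Civita connections.

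These results do not say what happens to RIG in weaker topologies. The examples of \cite{dli} are isometric, so they leave the intrinsic transport unchanged. Those of \cite{km} are surfaces with holes, and their parallel frames converge in the mean. The difficulty with RIG is that its paths are chosen by the perturbed metric, so every minimising geodesic of that metric has to be controlled.

We obtain this control on every compact manifold of dimension $n\geq3$. Prescribe smoothly, for each point and direction, a rate of rotation about that direction, consistently with reversing the direction. Theorem~\ref{thm:twist} gives a smooth metric whose parallel transport follows this prescription, up to an arbitrarily small error, along \emph{all} of its minimising geodesics. The change of metric is arbitrarily small in $C^\beta$ for any $\beta<1$. In high codimension it can be induced by a change of embedding that is small in $C^{1,\theta}$, $\theta<1/2$, and fixes any given finite data set. Theorem~\ref{thm:blind} deduces that a single perturbation makes all RIG explanations depend, essentially, only on the two values $F(p)$ and $F(o)$ of the network. The exponents $1$ and $1/2$ and the dimension $3$ are optimal.

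The article is organised as follows. Section~2 recalls RIG and collects the cases in which it is stable. Section~3 constructs the perturbations. It ends with Theorem~\ref{thm:critical}, which finds all possible limits of a single explanation at the critical exponent $\theta=1/2$.

\section{Stability of Riemannian Integrated Gradients}
In this section, we isolate the part of RIG that uses the gradient and give conditions under which it is stable. The arguments here are classical, and they show that the constructions of Section~3 are sharp.

Throughout, $(M,g)$ is a compact connected Riemannian manifold without boundary, of dimension $n\geq2$. All metrics and embeddings are smooth. The connection $\nabla$, the distance $d$, the inner product $\langle\cdot,\cdot\rangle$ and all norms refer to $g$. We write $SM$ for the unit tangent bundle.

Let $\gamma:[0,\ell]\to M$ be a unit speed minimising geodesic from an input $p$ to a base-point $o\neq p$. Let $P_t$ be parallel transport along $\gamma$ and put $v=\gamma'(0)$. For a network $F\in C^1(M)$ and a unit vector $u\in T_pM$, the attribution defined in \cite{rig} is
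\[
\RIG_u(p,F)=-\int_0^\ell \dd F(P_tu)\,\langle P_tu,\gamma'(t)\rangle\,\dd t .
\]

\begin{definition}
Let $\xi(t)$ be the component of $P_t^{-1}\nabla F(\gamma(t))$ orthogonal to $v$. The \emph{transverse attribution} is $a=-\int_0^\ell\xi\,\dd t$. We also put $\rho=\int_0^\ell|\xi|\,\dd t$ and $\Delta=F(p)-F(o)$.
\end{definition}

Since $\gamma'(t)=P_tv$, splitting $u$ along $v$ and $v^\perp$ gives
\begin{equation}\label{eq:split}
\RIG_u(p,F)=\Delta\,\langle u,v\rangle^2+\langle u,v\rangle\langle u,a\rangle .
\end{equation}
The first term shares $\Delta$ among the features in proportions that are the same for all networks. We call it the \emph{blind explanation}. Everything else that RIG reports about the network is contained in $a$. The symmetric endomorphism associated with \eqref{eq:split} in \cite{rig} has eigenvalues $\frac12(\Delta\pm\sqrt{\Delta^2+|a|^2})$, together with $n-2$ zeros.

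\begin{proposition}\label{prop:stable}
Suppose that $\gamma$ is the only minimising geodesic from $p$ to $o$. Let $g_k\to g$ in $C^\beta$ for some $\beta\in(0,1)$, and let $F_k\to F$ in $C^1$. Define $v_k,a_k$ from $g_k$, $F_k$ and any $g_k$-minimising geodesic $\gamma_k$ from $p$ to $o$. Then $v_k\to v$ and $\limsup|a_k|\leq\rho$. Moreover, $a_k\to a$ in each of the following cases:
\begin{enumerate}
\item[(i)] $n=2$;
\item[(ii)] $g_k\to g$ in $C^1$;
\item[(iii)] $g_k,g$ are induced by embeddings $\iota_k,\iota:M\to\R^N$, and $\iota_k\to\iota$ in $C^{1,\theta}$ for some $\theta>1/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Parametrise the geodesics on $[0,1]$, with $\gamma_k$ of constant $g_k$-speed $\ell_k$. By Arzel\`a--Ascoli and uniqueness, $\gamma_k\to\gamma$ uniformly. We improve this by a standard regularity argument (see \cite{ly} for sharper results). In a chart, let $|\cdot|_*$ be the constant norm given by $g_k$ at $\gamma_k(t)$, and put $D_\pm=\pm(\gamma_k(t\pm\tau)-\gamma_k(t))$. The H\"older bound and minimality give
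\[
|D_\pm|_*\leq\ell_k\tau(1+C\tau^\beta),\qquad |D_++D_-|_*\geq2\ell_k\tau(1-C\tau^\beta).
\]
By the parallelogram law, the second difference $D_+-D_-$ is $O(\tau^{1+\beta/2})$. Hence the $\gamma_k$ are bounded in $C^{1,\beta/2}$ and converge in $C^1$. Thus $v_k\to v$ and $|a_k|_{g_k}\leq\rho_k\to\rho$.

It remains to see that parallel transport converges in the three cases. In (i) it is determined by the unit tangent. In (ii) the coefficients of the transport equation converge uniformly; compare \cite{huang}.

For (iii), fix $\theta'\in(1/2,\theta)$ and write $[\cdot]$ for the $C^{\theta'}$ seminorm on $[0,1]$. We use Young's inequality \cite{young}, which plays the role of Lemma~2.1 in \cite{dli}:
\[
\Big[\int_0^{\,\cdot} f\,\dd X\Big]\leq C\,(\|f\|_\infty+[f])\,[X].
\]
Let $B(t)$ be the $N\times n$ matrix of a parallel orthonormal frame along $\iota\circ\gamma$, so that $B^{T}B'=0$. Project it to the tangent space of $\iota_k(M)$ at $\iota_k(\gamma_k(t))$ and orthonormalise to obtain $B_k(t)$. The $B_k$ are bounded in $C^\theta$ and tend to $B$ uniformly, hence in $C^{\theta'}$. Therefore $X_k=\int_0^{\,\cdot}B_k^{T}\dd B_k$ satisfies $[X_k]\to0$. A unit parallel field $B_kc$ solves $c'=-X_k'c$, so $[c]\leq C(1+[c])[X_k]$. It follows that $[c]\to0$. \qed
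\end{proof}

\begin{remark}\label{rem:ambient}
A network $G$ on $\R^N$ gives $F=G\circ\iota$, which moves with the embedding. For $\tilde\iota$ near $\iota$ we have $\|G\circ\tilde\iota-G\circ\iota\|_{C^1}\leq C\|G\|_{C^2}\|\tilde\iota-\iota\|_{C^1}$. Since RIG is linear and bounded by $\ell\sup|\dd F|$, this effect is negligible in what follows. We therefore keep $F$ fixed on $M$.
\end{remark}

\section{Flexibility of Riemannian Integrated Gradients}
In this section, $n\geq3$. First, we build thin channels that attract every minimising geodesic. Second, we twist the metric inside the channels. Third, we choose a twist that cancels the transverse attribution. Lastly, we treat the critical exponent.

\begin{definition}
A \emph{twist} is a smooth map $\Omega$ assigning to each unit vector $v\in T_xM$ a skew-symmetric endomorphism of $T_xM$, with
\[
\Omega(v)v=0,\qquad \Omega(-v)=-\Omega(v).
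\]
The \emph{twisted transport} $P^\Omega_t$ along a unit speed curve $\gamma$ is the solution operator of $\nabla_tU=\Omega(\gamma')U$. It is an isometry.
\end{definition}

The first condition says that geodesics transport their own tangents. The second says that reversing a curve inverts the transport. We do not require $\Omega$ to be linear in $v$, so $P^\Omega$ need not come from any connection.

\subsection{Channels for Minimising Geodesics}
Short tubes that attract minimising geodesics go back to Hedlund's example on the three-torus \cite{hedlund}. We need a tube close to every geodesic segment, and the tubes must almost never meet. Fix $r>0$ such that $20r$ is less than the injectivity radius.

\begin{proposition}\label{prop:channels}
There is $C=C(M,g)$ with the following property. For all small $s$ and all $0<h\leq s$, there are at most $Cs^{2-2n}$ unit speed geodesics $\sigma_j:[-3r,3r]\to M$, and compact sets $I_j\subset[-2r,2r]$, such that:
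\begin{enumerate}
\item[(a)] for every unit speed geodesic $\sigma:[0,r]\to M$ there are $j$ and $t_*\in[-r,r]$ with $d(\sigma(t),\sigma_j(t_*+t))\leq Cs$ for all $t$;
\item[(b)] the \emph{channels} $\Sigma_j=\sigma_j(I_j)$ are at mutual distance at least $10h$;
\item[(c)] for every $j$, the set $[-2r,2r]\setminus I_j$ has measure at most $C(h/s^2)^{n-1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Choose finitely many flow boxes for the geodesic flow. These are embeddings $\Phi:[-1,1]^{2n-2}\times[-3r,3r]\to SM$ for which each $t\mapsto\Phi(z,t)$ is the velocity of a geodesic $\sigma_z$. By compactness we may arrange that their parts with $|t|\leq r$ cover $SM$. They distort volume by bounded factors. Divide each cube $[-1,1]^{2n-2}$ into closed cubes of side between $s$ and $2s$, and list all of these as $Z_j$. For any choice of $z_j\in Z_j$, the geodesics $\sigma_j=\sigma_{z_j}$ satisfy (a).

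We need two volume estimates. Fix $j$. For every $x\in M$,
\begin{equation}\label{eq:vol1}
\big|\{(z,t):z\in Z_j,\ d(\sigma_z(t),x)\leq12h\}\big|\leq Ch^ns^{n-1}.
\end{equation}
Indeed, the $\sigma_z$ with $z\in Z_j$ are minimising and $Cs$-close to each other, so the times in this set differ by at most $Cs$. Its image in $SM$ thus lies over a ball of radius $12h$ and within $Cs$ of a single vector.

Next, let $V$ be the closed $12h$-neighbourhood of the union of the $\sigma_z$ with $z\in Z_j$. For any choice of the $z_i$,
\begin{equation}\label{eq:vol2}
\sum_i\big|\{t:\sigma_{z_i}(t)\in V\}\big|\leq Cs^{1-n}.
\end{equation}
Indeed, within each box the sets $Z_i\times\{t:\sigma_{z_i}(t)\in V\}$ overlap only in null sets. Their images lie over the $Cs$-neighbourhood of one geodesic segment, which has volume at most $Cs^{n-1}$. Now use $|Z_i|\geq s^{2n-2}$.

Let $\kappa:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,11]$ and to $0$ on $[12,\infty)$. Put
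\[
\mathcal E(z,z')=\int_{-3r}^{3r}\!\int_{-3r}^{3r}\kappa\big(d(\sigma_z(t),\sigma_{z'}(t'))/h\big)\,\dd t\,\dd t',
\]
and choose $(z_j)\in\prod_jZ_j$ to minimise $\sum_{i<j}\mathcal E(z_i,z_j)$. Then each $z_j$ minimises $\sum_{i\neq j}\mathcal E(\cdot,z_i)$ on $Z_j$. A minimum is at most the mean, so \eqref{eq:vol1} and \eqref{eq:vol2} give
\[
\sum_{i\neq j}\mathcal E(z_j,z_i)\leq Cs^{2-2n}\cdot h^ns^{n-1}\cdot s^{1-n}=Ch\,(h/s^2)^{n-1}.
\]
Let $I_j$ consist of those $t\in[-2r,2r]$ for which $\sigma_j(t)$ is at distance at least $10h$ from $\sigma_i([-2r,2r])$ for all $i\neq j$. Then (b) holds. For every other $t\in[-2r,2r]$, one of the integrals over $t'$ is at least $h$. This proves (c). \qed
\end{proof}

Now fix a twist $\Omega$. We choose a small $\eta>0$, then $h>0$ sufficiently small in terms of $\eta$, and apply Proposition~\ref{prop:channels} with
\[
s=\sqrt{h/\eta},\qquad\text{putting also}\qquad \delta=h/\eta^3 .
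\]
Until the end of Section~3.2, $C$ and $O(\cdot)$ depend only on $M,g,\Omega$, while $C_\eta$ may also depend on $\eta$. We write $o(1)$ for quantities that tend to zero as $h\to0$ with $\eta$ fixed, uniformly over the metrics and curves considered.

Around $\sigma_j$ we use Fermi coordinates $(\tau,y)\in\R\times\R^{n-1}$ built from a parallel frame. Here $|y|$ is the distance to $\sigma_j$. Uniformly in $j$, we have $g=\dd\tau^2+|\dd y|^2+O(|y|^2)$, and the Christoffel symbols are $O(|y|)$. Let $\Omega_j(\tau)$ be the matrix of $\Omega(\sigma_j'(\tau))$, which acts on the $y$-components.

For $i=1,2$, let $W_i$ be the open $ih$-neighbourhood of $\bigcup_j\Sigma_j$. By smoothing indicator functions, choose $\chi,\zeta:M\to[0,1]$ whose derivatives of order $k\leq2$ are $O(h^{-k})$, such that $\chi$ equals $1$ on the channels and is supported in $W_1$, while $\zeta$ equals $1$ on $W_1$ and is supported in $W_2$. On the $2h$-neighbourhood of $\Sigma_j$ put
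\[
T=-\zeta\,(\omega\otimes\dd\tau+\dd\tau\otimes\omega),\qquad \omega=\langle\Omega_j(\tau)y,\dd y\rangle .
\]
These neighbourhoods are disjoint by (b). Extending by zero gives a smooth tensor on $M$ with $|\nabla^kT|\leq Ch^{1-k}$ for $k=0,1,2$.

\begin{definition}
A metric $\tg$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\tg=e^{2\phi}g+T+E,\qquad \phi=\delta(c-\chi),\qquad |E|\leq h,\quad|\nabla E|\leq\eta,
\end{equation}
where $c\in\{0,2\}$ is a constant.
\end{definition}

The conformal factor makes the channels short, and $T$ supplies the rotation. The terms $c$ and $E$ are needed only for embeddings. Admissible metrics satisfy
\begin{equation}\label{eq:size}
|\tg-g|\leq C_\eta h,\qquad|\nabla\tg|\leq C_\eta .
\end{equation}
We parametrise $\tg$-minimising geodesics $\gamma:[0,\ell]\to M$ by $g$-arclength. By \eqref{eq:size}, they satisfy $\ell\leq2\operatorname{diam}M$ and $|\nabla_t\gamma'|\leq C_\eta$.

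\begin{proposition}\label{prop:ride}
Let $\gamma$ be a minimising geodesic of an admissible metric. Outside a set of times of measure at most $C\sqrt\eta$, we have
\begin{equation}\label{eq:good}
\gamma(t)\in W_1\qquad\text{and}\qquad\gamma'(t)=\pm\partial_\tau+O(\sqrt\eta).
\end{equation}
\end{proposition}
\begin{proof}
Put $\mu=1+\delta(c-1)$. We may assume $\delta^2\leq h$. Then a curve of $g$-length $L\leq C$ has $\tg$-length
\begin{equation}\label{eq:length}
\mu L+\delta\int(1-\chi)+O(h),
\end{equation}
where the integral is with respect to $g$-arclength.

Cut $\gamma$ into at most $C$ arcs of length at most $r$. We claim that $\int(1-\chi)\leq C\eta$ on each arc. Let $d_0$ be the $g$-distance between its endpoints. If $d_0\leq3\eta$, the arc has length at most $6\eta$ and the claim holds.

Otherwise, apply (a) to the $g$-geodesic $\sigma$ between the endpoints. In the coordinates of the resulting $\sigma_j$, the endpoints are $(\tau_0,y_0)$ and $(\tau_1,y_1)$, where $|y_i|\leq Cs$ and $\tau_1-\tau_0=d_0+O(s)>2\eta$. Since $|\dd\tau|\leq1+Cs^2$ along $\sigma$, we also have $\tau_1-\tau_0\leq d_0+Cs^2$. Consider the coordinate polygon with vertices
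\[
(\tau_0,y_0),\quad(\tau_0+\eta,0),\quad(\tau_1-\eta,0),\quad(\tau_1,y_1).
\]
Its $g$-length is at most $d_0+Cs^2/\eta$. Its middle side lies in $\sigma_j([-2r,2r])$, so (c) gives $\int(1-\chi)\leq C\eta$ along the polygon. Our arc has $g$-length at least $d_0$, and its $\tg$-length is at most that of the polygon. By \eqref{eq:length}, on the arc
\[
\delta\int(1-\chi)\leq C\,(s^2/\eta+\delta\eta+h)\leq C\delta\eta .
\]
This proves the claim. Hence $\mathcal B=\{t:\gamma(t)\notin W_1\}$ has measure at most $C\eta$.

Let $\mathcal A$ be the set of times at which $\gamma$ is in $W_1$ and $|y'|\geq\sqrt\eta$, in the coordinates of the nearest channel $\Sigma_j$. Put $b=4h/\sqrt\eta$. If $t\in\mathcal A$ and $t+b\leq\ell$, then $|y''|\leq C_\eta$ gives
\[
|y(t+b)|\geq4h-h-C_\eta b^2>2h .
\]
So during $[t,t+b]$ the distance from $\gamma$ to $\Sigma_j$ passes from below $h$ to above $2h$. It lies between these values for a time at least $h$, and by (b) all such times belong to $\mathcal B$. Thus $|\mathcal B\cap[t,t+b]|\geq h$. Integrating over $t$ gives $h(|\mathcal A|-b)\leq b|\mathcal B|$, so $|\mathcal A|\leq C\sqrt\eta$. Outside $\mathcal A\cup\mathcal B$ we have \eqref{eq:good}. \qed
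\end{proof}

\subsection{Prescribing Parallel Transport}
The gradient of $\phi$ may be of order $\eta^{-3}$, which is too large to neglect even on the exceptional times of Proposition~\ref{prop:ride}. However, a conformal change causes no rotation about the tangent of a curve. Only $T$ does so to leading order, and its derivative is bounded independently of $\eta$.

\begin{proposition}\label{prop:transport}
Let $\gamma$ be a minimising geodesic of an admissible metric $\tg$, and let $\tilde P_t$ be $\tg$-parallel transport along it. Then $\gamma'$ is uniformly within $o(1)$ of the velocity of a $g$-geodesic, and
\[
|\tilde P_t-P^\Omega_t|\leq C\sqrt\eta\qquad\text{for all }t\in[0,\ell].
\]
\end{proposition}
\begin{proof}
For fixed $\eta$, the curves $\gamma'$ in $SM$ are uniformly Lipschitz. Any sequence of them with $h\to0$ therefore has a uniformly convergent subsequence. By \eqref{eq:size}, the limit is the velocity of a $g$-minimising geodesic, possibly of length zero. This proves the first assertion.

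Use a $g$-parallel orthonormal frame to identify the tangent spaces along $\gamma$. By the first assertion, $\gamma'(t)=v+o(1)$, where $v=\gamma'(0)$. Since $\gamma$ is a reparametrised $\tg$-geodesic, $\tilde P_tv=v+o(1)$. Since $\Omega(\gamma')v=o(1)$, also $P_t^\Omega v=v+o(1)$.

It remains to treat a $\tg$-parallel, $\tg$-unit field $U$ that is $\tg$-orthogonal to $\gamma'$. Let $Y$ be its projection to the fixed subspace $v^\perp$, so that $U=Y+o(1)$. For a unit vector $Z\in v^\perp$, the formula for the difference of two Levi-Civita connections gives
\begin{equation}\label{eq:koszul}
-2\tg(U',Z)=(\nabla_{\gamma'}\tg)(U,Z)+(\nabla_U\tg)(\gamma',Z)-(\nabla_Z\tg)(\gamma',U).
\end{equation}
As $|U'|\leq C_\eta$, the left side is $-2\langle Y',Z\rangle+o(1)$. On the right we substitute $\nabla\tg=2\,\dd\phi\otimes g+\nabla T+O(\eta)$.

Both $\langle\gamma',Z\rangle$ and $\langle\gamma',U\rangle$ are $o(1)$. Hence the conformal term contributes $2\phi'\langle Y,Z\rangle+o(1)$, where $\phi'=\dd\phi(\gamma')$.

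The term $\nabla T$ contributes $O(1)$ at all times. On $W_1$, for bounded vectors $X_i$,
\[
(\nabla_{X_1}T)(X_2,X_3)=-\langle\Omega_jX_1,X_2\rangle\,\dd\tau(X_3)-\langle\Omega_jX_1,X_3\rangle\,\dd\tau(X_2)+O(h).
\]
When \eqref{eq:good} holds, $\dd\tau(U)$ and $\dd\tau(Z)$ are $O(\sqrt\eta)$, and $\dd\tau(\gamma')=\pm1+O(\sqrt\eta)$. The contribution of $\nabla T$ to \eqref{eq:koszul} is then
\[
\mp\langle\Omega_jY,Z\rangle\pm\langle\Omega_jZ,Y\rangle+O(\sqrt\eta)=-2\langle\Omega(\gamma')Y,Z\rangle+O(\sqrt\eta),
\]
because $\Omega$ is skew-symmetric and odd.

The $v$-component of $\Omega(\gamma')Y$ is $o(1)$. By Proposition~\ref{prop:ride}, we conclude that
\[
(e^\phi Y)'=\Omega(\gamma')\,e^\phi Y+f,\qquad\int_0^\ell|f|\,\dd t\leq C\sqrt\eta .
\]
Since $P_t^\Omega$ is an isometry and $e^\phi Y=U+o(1)$, variation of constants gives $|U(t)-P_t^\Omega U(0)|\leq C\sqrt\eta$. \qed
\end{proof}

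\begin{theorem}\label{thm:twist}
Let $n\geq3$, let $\Omega$ be a twist, and let $\eps>0$, $0<\beta<1$ and $0<\theta<1/2$. There is a smooth metric $\tg$ such that
\[
\sup_t|\tilde P_t-P_t^\Omega|\leq\eps\quad\text{along every $\tg$-minimising geodesic}.
\]
It can be chosen in either of the following ways.
\begin{enumerate}
\item[(i)] $\|\tg-g\|_{C^\beta}\leq\eps$, and $\tg=g$ outside a set of volume at most $\eps$.
\item[(ii)] Suppose that $g$ is induced by an embedding $\iota:M\to\R^N$ with $N\geq12n^2$, and let $X\subset M$ be finite. Then $\tg$ is induced by an embedding $\tilde\iota:M\to\R^N$ with $\tilde\iota=\iota$ on $X$ and $\|\tilde\iota-\iota\|_{C^{1,\theta}}\leq\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\eta$ small. By Proposition~\ref{prop:transport}, it suffices to find admissible metrics with the stated properties for all small $h$.

For (i), take $c=0$ and $E=0$. Then $\tg=g$ outside $W_2$, which has volume at most $Cs^{2-2n}h^{n-1}=C\eta^{n-1}$. Interpolating in \eqref{eq:size} gives $\|\tg-g\|_{C^\beta}\leq C_\eta h^{1-\beta}$.

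For (ii), we take $c=2$ and use the spirals of Nash \cite{nash54}. We first fix functions $\psi_1,\dots,\psi_m$ on $M$ such that $g=\sum_i\dd\psi_i^2$ and the $\dd\psi_i^2$ span the symmetric two-tensors at each point. To do so, take an immersion $(f_1,\dots,f_{2n})$ of $M$ in $\R^{2n}$. The $n(2n+1)$ functions $f_k+f_l$, $k\leq l$, have the spanning property. Scale them so that $g$ minus the sum of their squared differentials is positive definite. By Nash's theorem \cite{nash56}, this remainder, like any smooth metric on $M$, is induced by a smooth embedding in $\R^{n(3n+11)/2}$. Adding its coordinates to the list gives $m=n(7n+13)/2$.

By the spanning property, there are smooth fibrewise linear functionals $L_i$ such that $H=\sum_iL_i(H)\,\dd\psi_i^2$ for every symmetric two-tensor $H$. Thus
\[
e^{2\phi}g+T=g+\sum_ib_i^2\,\dd\psi_i^2,\qquad b_i=\sqrt{e^{2\phi}-1+L_i(T)} .
\]
Here $\delta\leq\phi\leq2\delta$ and $|L_i(T)|\leq C\eta^3\delta$. For small $\eta$ and $h$ we get $\delta\leq b_i^2\leq6\delta$, and so $|\nabla^kb_i|\leq C_\eta h^{1/2-k}$ for $k=0,1,2$.

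The normal bundle of $\iota$ has rank $N-n\geq2m+n$, so it has orthonormal sections $\nu_1,\dots,\nu_{2m}$. With $\lambda=K/h$, where $K\geq1$ is a constant, put
\[
w_i=\frac{b_i}{\lambda}\cos\lambda\psi_i,\qquad w_{m+i}=\frac{b_i}{\lambda}\sin\lambda\psi_i,\qquad\tilde\iota=\iota+\sum_{l=1}^{2m}w_l\nu_l .
\]
The induced metric is
\[
g+\sum_l\dd w_l^2+R=e^{2\phi}g+T+\lambda^{-2}\sum_i\dd b_i^2+R,
\]
where $R$ is a sum of fixed smooth tensors multiplied by $w_l$, $w_kw_l$ or $w_k\dd w_l$. The term $\lambda^{-2}\sum_i\dd b_i^2$ has norm at most $C_\eta h/K^2$, and its derivative has norm at most $C_\eta/K^2$. Fix $K=K(\eta)$ so that these bounds are at most $h/2$ and $\eta/2$.

Allowing constants to depend on $\iota$ and $X$, we now have $|\nabla^kw_l|\leq C_\eta h^{3/2-k}$ for $k=0,1,2$. Therefore $|R|\leq C_\eta h^{3/2}$ and $|\nabla R|\leq C_\eta h^{1/2}$. To fix the points of $X$, replace $w_l$ by $w_l-\sum_{x\in X}w_l(x)\kappa_x$, where the $\kappa_x$ are fixed bump functions with disjoint supports and $\kappa_x(x)=1$. The correction is at most $C_\eta h^{3/2}$ in $C^2$, so its effect on the metric obeys the same bounds as $R$.

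For small $h$ the induced metric is thus admissible. By interpolation, $\|\tilde\iota-\iota\|_{C^{1,\theta}}\leq C_\eta h^{1/2-\theta}$. In particular, $\tilde\iota$ is an embedding. \qed
\end{proof}

\subsection{Blind Explanations}
We now choose a twist that averages out all directions orthogonal to a geodesic. On an oriented three-manifold, $\Omega(v)u=\lambda\,v\times u$ does this for large $\lambda$. In general we compose local rotations.

\begin{proposition}\label{prop:average}
Let $n\geq3$ and $\eps>0$. There is a twist $\Omega$ such that
\[
\Big|\int_0^\ell P_t^{-1}P_t^\Omega u\,\dd t\Big|\leq\eps|u|
\]
for every unit speed $g$-geodesic $\sigma$ of length $\ell\leq2\operatorname{diam}M$ and every $u\perp\sigma'(0)$.
\end{proposition}
\begin{proof}
Let $\Theta(v)\in SO(T_xM)$ depend smoothly on the unit vector $v\in T_xM$, with $\Theta(v)v=v$ and $\Theta(-v)=\Theta(v)$. Write $D$ for the covariant derivative along the geodesic flow. Then $\Omega=(D\Theta)\Theta^{-1}$ is a twist, and along $\sigma$
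\[
P_t^\Omega=\Theta(\sigma'(t))\,P_t\,\Theta(\sigma'(0))^{-1}.
\]
So it suffices to find $\Theta$ whose integral along each $\sigma$, in a parallel frame, has norm at most $\eps$ on $\sigma'(0)^\perp$.

Let $j_0$ be a zero of the Bessel function $J_0$, so that $\int_0^{2\pi}e^{\mathrm ij_0\sin q}\,\dd q=0$. Cover $SM/\{\pm1\}$ by finitely many compact sets, each with a neighbourhood on which $v^\perp$ has a smooth orthonormal frame $e_1,\dots,e_{n-1}$ and some $f\in C^\infty(M)$ has $\dd f(v)\neq0$. For each set and each $i\leq n-2$, take $j_0$ times the generator of rotations in the plane of $e_i,e_{i+1}$. Multiply it by a cut-off that equals $1$ on the set and is supported in the neighbourhood. List the resulting fields as $K_1,\dots,K_m$, with corresponding functions $f_1,\dots,f_m$, keeping those from the same set consecutive. Put
\[
\Theta_k=\exp\big(\sin(\lambda_kf_k)K_k\big),\quad\bar\Theta_k=\frac1{2\pi}\int_0^{2\pi}\exp\big((\sin q)K_k\big)\,\dd q,\quad\Theta=\Theta_1\cdots\Theta_m .
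\]
On its compact set, $\bar\Theta_k$ is the orthogonal projection that kills $e_i$ and $e_{i+1}$. All factors preserve $v^\perp$, so $\bar\Theta_1\cdots\bar\Theta_m$ vanishes on $v^\perp$ for every $v$. Hence, on $v^\perp$,
\[
\Theta=\sum_k\Theta_1\cdots\Theta_{k-1}(\Theta_k-\bar\Theta_k)\bar\Theta_{k+1}\cdots\bar\Theta_m .
\]
The $k$-th term has the form $G_k(v,\lambda_kf_k)$, where $G_k(v,q)$ is smooth and independent of $\lambda_k,\dots,\lambda_m$. It is periodic with mean zero in $q$, and it is supported where $\dd f_k(v)\neq0$. So $H_k(v,q)=\dd f_k(v)^{-1}\int_0^qG_k(v,q')\,\dd q'$ is smooth and periodic, and
\[
G_k(v,\lambda_kf_k)=\lambda_k^{-1}D\big[H_k(v,\lambda_kf_k)\big]+O(\lambda_k^{-1}).
\]
The integral of the $k$-th term along $\sigma$ is therefore $O(\lambda_k^{-1})$, uniformly in $\sigma$, with a constant depending on $\lambda_1,\dots,\lambda_{k-1}$. Choose the $\lambda_k$ in turn to make each integral at most $\eps/m$. \qed
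\end{proof}

\begin{theorem}\label{thm:blind}
Let $n\geq3$ and $\eps>0$. There is a smooth metric $\tg$, which can be chosen as in (i) or as in (ii) of Theorem~\ref{thm:twist}, whose Riemannian Integrated Gradients satisfy
\[
\big|\widetilde{\RIG}_u(p,F)-\big(F(p)-F(o)\big)\,\tg(u,\tilde v)^2\big|\leq\eps\,\|F\|_{C^2}.
\]
This holds for all $F\in C^2(M)$, all $p\neq o$, all $\tg$-unit vectors $u\in T_pM$ and every $\tg$-minimising geodesic from $p$ to $o$, where $\tilde v$ is its $\tg$-unit initial direction.
\end{theorem}
\begin{proof}
Take $\Omega$ from Proposition~\ref{prop:average} with tolerance $\eps'$. Take the admissible metric from the proof of Theorem~\ref{thm:twist}, also with tolerance $\eps'$. By \eqref{eq:split} for $\tg$, it suffices to bound $\int\dd F(\tilde P_tu)$, taken with respect to $\tg$-arclength, when $u$ is $\tg$-unit and $\tg$-orthogonal to $\tilde v$.

Let $C_0$ denote constants depending only on $(M,g)$. For small $h$, this integral is within $C_0\eps'\|F\|_{C^1}$ of
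\[
\int_0^\ell\big\langle P_t^{-1}\nabla F,V'(t)\big\rangle\,\dd t,\qquad V(t)=\int_0^tP_{t'}^{-1}P_{t'}^\Omega u\,\dd t' .
\]
By Proposition~\ref{prop:transport}, $\gamma'$ is within $o(1)$ of the velocity of a $g$-geodesic. Also $\langle u,\gamma'(0)\rangle=o(1)$. Proposition~\ref{prop:average} and continuous dependence for linear differential equations give $|V|\leq\eps'+o(1)$. Integration by parts now bounds the last integral by $C_0\eps'\|F\|_{C^2}$. Since $C_0$ does not depend on $\Omega$, a small $\eps'$ gives the result. \qed
\end{proof}

\begin{remark}
On the flat torus $\R^3/(100\mathbb Z)^3$, let $F$ depend only on $x_1$, and take $o=0$ and $p=(1,10,0)$. In the coordinate basis, RIG is $\Delta\cdot(1,0,0)$. After the perturbation it is arbitrarily close to $\Delta\cdot(\frac1{101},\frac{100}{101},0)$ in the orthonormalised coordinate basis, since $\tilde v$ is close to $v$ by Proposition~\ref{prop:stable}. Almost all of the attribution goes to a feature that the network does not use, although the perturbation was chosen without knowing $F$, $p$ or $o$.
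\end{remark}

\subsection{The Critical Exponent}
For embeddings, the exponent $\theta=1/2$ remains. We show that RIG is unstable there, and that the bound $\rho$ in Proposition~\ref{prop:stable} is the only restriction on the limit. The rotation comes from the area enclosed by small, fast oscillations, a mechanism familiar from rough paths \cite{lyons}. Spreading this area over many dyadic frequencies makes the critical norm small.

\begin{theorem}\label{thm:critical}
Let $n\geq3$, let $g$ be induced by $\iota:M\to\R^N$, and let $F\in C^1(M)$. Suppose that $\gamma$ is the only minimising geodesic from $p$ to $o$. For every $a^*\perp v$ with $|a^*|\leq\rho$, there are smooth functions $w_k\to0$ in $C^{1,1/2}$, vanishing on $\gamma$ and near $p$ and $o$, such that the embeddings $(\iota,w_k):M\to\R^{N+1}$ have the following properties. The curve $\gamma$ is still the only minimising geodesic from $p$ to $o$, and the transverse attributions converge to $a^*$.
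\end{theorem}
\begin{proof}
Fix $\eps>0$. Write $-a^*=|a^*|e$ with $e\in v^\perp$ a unit vector, and choose $t_*$ with $\int_0^{t_*}|\xi|-\int_{t_*}^\ell|\xi|=|a^*|$. The group $SO(v^\perp)$ is transitive on spheres. Approximating $\xi$ by a step function, we find a step function $R:[0,\ell]\to SO(v^\perp)$ such that $R^{-1}\xi$ is close to $|\xi|e$ before $t_*$ and to $-|\xi|e$ after it. Since the group is connected, we may make $R$ smooth and equal to $\Id$ near both ends, with
\[
\Big|a^*+\int_0^\ell R^{-1}\xi\,\dd t\Big|<\eps .
\]

The matrix $R'R^{-1}$ is skew-symmetric and compactly supported in $(0,\ell)$. It is therefore a finite sum of terms $\frac12(cb^T-bc^T)$, with $b,c:(0,\ell)\to v^\perp$ smooth and compactly supported. Repeat each term $J$ times and divide $b$ and $c$ by $\sqrt J$. This gives
\[
R'R^{-1}=\frac12\sum_j(c_jb_j^T-b_jc_j^T),\qquad\|b_j\|_{C^2}+\|c_j\|_{C^2}\leq CJ^{-1/2}.
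\]
In this proof $C$ is independent of $J$ and of the large parameter $\lambda$. Put $\lambda_j=2^j\lambda$, and let $\kappa$ be a cut-off equal to $1$ near $0$ and to $0$ on $[1,\infty)$. In Fermi coordinates along $\gamma$, define
\[
A_j(\tau)=\lambda_j^{-1/2}(b_j\cos\lambda_j\tau+c_j\sin\lambda_j\tau),\qquad w=\sum_j\kappa(\lambda_j|y|)\,\langle A_j(\tau),y\rangle .
\]
The derivatives of order $k\leq2$ of the $j$-th summand are at most $CJ^{-1/2}\lambda_j^{k-3/2}$. Between points at distance $q$, the gradient of $w$ thus varies by at most
\[
CJ^{-1/2}\sum_j\min\big(\lambda_j^{-1/2},\lambda_j^{1/2}q\big)\leq CJ^{-1/2}q^{1/2}.
\]
Hence $\|w\|_{C^{1,1/2}}\leq CJ^{-1/2}$. Fix $J$ so that this is less than $\eps$.

The embedding $(\iota,w)$ induces $\tg=g+\dd w^2\geq g$. Since $w=0$ on $\gamma$, the length of $\gamma$ is unchanged, so it is still the only minimiser. Along $\gamma$ we have $\nabla w=A$, where $A=\sum_jA_j$. The connection of $\tg$ is $\nabla+\nabla^2w\otimes\nabla w/(1+|\nabla w|^2)$. In a $g$-parallel frame, its transport equation is therefore
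\[
U'=-\frac{A\,(A')^T}{1+|A|^2}\,U .
\]
Let $\lambda\to\infty$. Then $A\to0$ uniformly, while $A(A')^T$ stays bounded. Products of distinct frequencies tend weakly to zero, so
\[
-A(A')^T\rightharpoonup\frac12\sum_j(c_jb_j^T-b_jc_j^T)=R'R^{-1}.
\]
The solutions are uniformly Lipschitz, so we may pass to the limit in the integral equation. Thus $\tilde P_t\to R(t)$ on $v^\perp$, uniformly in $t$, and the transverse attribution tends to $-\int R^{-1}\xi\,\dd t$. For large $\lambda$ it is within $\eps$ of $a^*$. Taking $\eps=1/k$ gives the sequence. \qed
\end{proof}

By Proposition~\ref{prop:stable} and Theorem~\ref{thm:critical}, the set of limits of the transverse attribution, along embeddings converging to $(\iota,0)$ in $C^{1,\theta}$, is exactly
\[
\{a\}\quad\text{if }\theta>\tfrac12,\qquad\qquad\{a^*\in v^\perp:|a^*|\leq\rho\}\quad\text{if }0<\theta\leq\tfrac12 .
\]

\begin{remark}
The instability is caused by parallel transport. Suppose that one instead computes Euclidean path attributions along the embedded geodesic, as in \cite{zaher}. If the minimiser is unique and $\iota_k\to\iota$ merely in $C^1$, the curves $\iota_k\circ\gamma_k$ converge uniformly with bounded speed. Those attributions therefore converge.
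\end{remark}

\section{Conclusion}
We determined how far RIG carries over from an exact data manifold to an approximate one. Where the minimising geodesic is unique, RIG is stable under $C^1$ changes of the metric and under $C^{1,\theta}$ changes of the embedding with $\theta>1/2$. In dimension at least three, neither exponent can be lowered. Strictly below them, parallel transport can be prescribed along all minimising geodesics at once, and one perturbation makes every explanation nearly blind. Our examples have large second derivatives, so they give a reason to bound the second derivatives of a learned embedding. We do not know whether the simultaneous statements of Theorems~\ref{thm:twist} and~\ref{thm:blind} hold at $\theta=1/2$, or in codimension one.

\end{document}
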